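\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\xs}{x^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\as}{\alpha^\star}
\newcommand{\os}{\omega^\star}
\newcommand{\rs}{\rho^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}[1]{\underset{#1}{\mathrm{argmin}}\,}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Multiplier feedback with optimal oracle complexity\\ for nonsmooth optimization under nonlinear constraints}
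\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a composite cost $f+g$ under $m$ smooth, possibly nonlinear constraints, where $g$ is convex and accessible only through its proximal operator. We assume that a known convex body of multipliers contains an optimal one and makes the smooth part of the Lagrangian strongly convex, with condition number at most $\kappa$. We design a sampled feedback law for the multipliers that reaches accuracy $\varepsilon$ from any initial point with $O(\sqrt{\kappa}\log(1/\varepsilon))$ gradient and Jacobian evaluations and $O((m+\sqrt{\kappa})\log(1/\varepsilon))$ proximal calls. All other problem data enter only inside the logarithm. The number of constraints thus adds to $\sqrt\kappa$, whereas in the available bounds for this problem it multiplies $\sqrt\kappa$. In high dimension and at high accuracy, no deterministic method improves either count by more than a constant factor. The results concern oracle complexity: the controller solves auxiliary convex programs and integrates log-concave densities exactly, and this work is not counted.
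\end{abstract}

\section{Introduction}\label{sec:intro}

Many estimation and design problems combine a smooth cost, a nonsmooth convex term, and a number of constraints. The proximal operator of the nonsmooth term is often available \cite{parikh}, although each call may require a matrix factorization or an inner iteration. The proximal operator of the same term \emph{restricted to the constraints} is rarely available. Lagrange multipliers are the usual way around this difficulty.

Controlled multipliers optimization (CMO) \cite{cmo} treats the multipliers as the inputs of a plant whose state is the decision variable. Cerone, Fosson, Pirrera, Re, and Regruto \cite{proxcmo} extend it to nonsmooth costs through the proximal augmented Lagrangian of \cite{dhingra}. Their plant has two inputs: the multiplier $\lambda$ of the constraints and a multiplier $\alpha$ that acts inside the proximal operator. They seek global exponential convergence and analyze two controllers for affine constraints, while nonlinear constraints are examined numerically. The related dynamics of \cite{centorrino} is also analyzed for affine constraints only. This leaves a basic question open: how fast can \emph{any} controller drive this plant to the solution, in particular when the constraints are nonlinear?

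Let $m$ be the number of constraints, $\kappa$ the condition number, and $\varepsilon$ the accuracy. Without constraints, $O(\sqrt\kappa\log(1/\varepsilon))$ gradients and proximal calls suffice. With many constraints, even affine ones accessed through matrix-vector products, first-order methods converge only sublinearly \cite{ouyang}. Two lines of work lie between these extremes.

The first line linearizes the constraints and solves a constrained subproblem at each step \cite[Section~2.3]{nesterov}, \cite{zhanglan,lezane}. This preserves the accelerated number of gradient and Jacobian evaluations. However, solving each subproblem by cutting planes in the dual takes $O(m\log(1/\varepsilon))$ proximal calls, for a total of $O(m\sqrt\kappa\log^2(1/\varepsilon))$. The second line runs a cutting-plane method on the multipliers, with an accelerated method inside. In this way Xu \cite{xu} obtains $O(m\sqrt\kappa\log^3(1/\varepsilon))$ for convex functional constraints, and \cite{gladin} obtains $\widetilde O(m\sqrt\kappa)$ inner iterations for min-max problems, in a mixed-oracle setting. Fomin and Gasnikov \cite{fomin} recently showed that the inner problems need not be solved accurately. In their model projections onto the primal set are free, so proximal calls are not counted. To our knowledge, all published linear-rate bounds on the proximal calls, for a general nonsmooth term and nonlinear constraints, contain a product of the two costs.

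This paper shows that the two costs add. Our standing assumption is that a known convex body $\Lambda$ contains an optimal multiplier and that the smooth part of the Lagrangian is strongly convex, with condition number at most $\kappa$, for all multipliers in $\Lambda$. We make three contributions.

First, we design a sampled controller that uses $O(\sqrt\kappa\log(1/\varepsilon))$ gradient and Jacobian evaluations and $O((m+\sqrt\kappa)\log(1/\varepsilon))$ proximal calls (Theorem~\ref{th:main}). It needs no rank condition on the Jacobian, no uniqueness of the multiplier, and no structure of the nonsmooth term beyond convexity. The feasible set may be nonconvex.

Second, we derive additive bounds for convex problems without strong convexity and, locally, for nonconvex problems under a second-order condition (Corollaries~\ref{cor:convex} and~\ref{cor:local}).

Third, we prove that both counts of Theorem~\ref{th:main} are optimal for deterministic methods in high dimension and at high accuracy (Theorem~\ref{th:lower}). The hard instances have affine constraints. Hence, under our assumption, nonlinearity costs only a constant factor.

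The design relies on the second input of \cite{proxcmo}. We compute $\lambda$ from the linearized constraints, which takes no proximal call, and we generate $\alpha$ by an observer. The observer uses the fact that the optimal $\alpha$ lies close to a known set of dimension at most $m$. This set moves with the Jacobian, but it is always parametrized by the same unknown multiplier, so what the observer learns can be carried forward. We count oracle calls only and make no claim on running time.

\subsubsection*{Organization}
Section~\ref{sec:problem} gives the problem, the oracle model, and the assumptions. Section~\ref{sec:approach} describes the controller, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:conc} lists open questions.

\subsubsection*{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $J_h$ for the Jacobian of $h$, and $\KL$ for relative entropy. A convex body is a compact convex set with nonempty interior. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

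\section{Problem statement and background}\label{sec:problem}

Let $f:\R^n\to\R$ and $h:\R^n\to\R^m$ be continuously differentiable, and let $g:\R^n\to\R\cup\{+\infty\}$. Our problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x)+g(x)\qquad\text{s.t.}\qquad h(x)=0 .
\end{equation}
The smooth part of its Lagrangian is $\cL(x,\lambda)\doteq f(x)+\ip{\lambda}{h(x)}$, and $\nabla\cL$ denotes the gradient in $x$. A pair $(\xs,\ls)$ is \emph{stationary} if $h(\xs)=0$ and $-\nabla\cL(\xs,\ls)\in\partial g(\xs)$.

\subsection{The plant and the oracle model}

For $\mu>0$, let $\prox_{\mu g}(v)$ and $M_{\mu g}(v)$ be the minimizer and the minimum of $g+\frac1{2\mu}\|\cdot-v\|^2$. When $g$ is proper, closed, and convex, $\prox_{\mu g}$ is nonexpansive and
\begin{equation}\label{eq:moreau}
\nabla M_{\mu g}(v)=\tfrac1\mu\bigl(v-\prox_{\mu g}(v)\bigr)\in\partial g\bigl(\prox_{\mu g}(v)\bigr).
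\end{equation}
The plant of \cite{proxcmo} has the state equation
\begin{equation}\label{eq:plant}
\dot x=-\nabla f(x)-\nabla M_{\mu g}(x+\mu\alpha)-J_h(x)^\top\lambda
\end{equation}
and the outputs $x-\prox_{\mu g}(x+\mu\alpha)$ and $h(x)$. A continuous-time rate does not say how often these quantities must be computed, so we count the computations directly.

\begin{definition}[Oracle model]
An \emph{evaluation} at $x$ returns $f(x)$, $\nabla f(x)$, $h(x)$, and $J_h(x)$. A \emph{proximal call} at $(\mu,v)$ returns $\prox_{\mu g}(v)$. A method accesses $f,g,h$ only in these two ways. All other computations are free.
\end{definition}

These are the oracles used in \cite{xu}.

\subsection{Assumptions}

Let $X\subseteq\R^n$ be a known closed convex set and let $X^+\doteq\{x:\operatorname{dist}(x,X)\le\operatorname{diam}X\}$. The main case is $X=X^+=\R^n$; a bounded $X$ is needed only in Corollary~\ref{cor:local}.

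\begin{assumption}\label{as:L}
A convex body $\Lambda\subset\R^m$ and constants $0<\sigma\le L$ are known such that, for every $\lambda\in\Lambda$, the function $\cL(\cdot,\lambda)$ is $\sigma$-strongly convex with $L$-Lipschitz gradient on $X^+$. We set $\kappa\doteq L/\sigma$.
\end{assumption}

\begin{assumption}\label{as:g}
The function $g$ is proper, closed, and convex.
\end{assumption}

\begin{assumption}\label{as:saddle}
There exists $(\xs,\ls)\in X\times\Lambda$ such that
\[
\as\doteq-\nabla\cL(\xs,\ls)\in\partial g(\xs),\qquad \ip{\lambda-\ls}{h(\xs)}\le0\quad\text{for all }\lambda\in\Lambda .
\]
\end{assumption}

Every stationary point of \eqref{eq:problem} in $X\times\Lambda$ satisfies Assumption~\ref{as:saddle}. The assumptions cover the following cases with $X=\R^n$, provided that $\Lambda$ contains a multiplier. In the first three, $f$ is strongly convex with Lipschitz gradient.
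\begin{itemize}
\item Affine $h$, with $\Lambda$ any ball. No rank condition is needed.
\item Nonlinear $h$ with Lipschitz Jacobian, with $\Lambda$ a ball on which the curvature of $f$ dominates that of $\ip{\lambda}{h}$.
\item Inequalities $h(x)\le0$ in place of the equalities, where each $h_i$ is convex with Lipschitz gradient, and $\Lambda=\{\lambda\ge0:\|\lambda\|\le r\}$. Assumption~\ref{as:saddle} follows from the KKT conditions.
\item Quadratic, possibly nonconvex $f$ and $h_i$, with $\Lambda$ inside $\{\lambda:\sigma I\preceq\nabla^2f+\sum_i\lambda_i\nabla^2h_i\preceq LI\}$.
\end{itemize}

Define
\[
F(x)\doteq\max_{\lambda\in\Lambda}\cL(x,\lambda),\qquad
\rs\doteq F(\xs)+\ip{\as}{\xs},\qquad
D(x)\doteq F(x)+\ip{\as}{x}-\rs .
\]
The function $D$ is convex on $X$ and will be our measure of error.

\begin{lemma}\label{lem:growth}
Let Assumptions~\ref{as:L}--\ref{as:saddle} hold. Then, for every $x\in X$,
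\[
\|x-\xs\|^2\le\tfrac2\sigma D(x),\qquad \|\as+\nabla\cL(x,\ls)\|^2\le2L\,D(x).
\]
\end{lemma}

\begin{proof}
Let $B(x)=\cL(x,\ls)-\cL(\xs,\ls)+\ip{\as}{x-\xs}$. Since $F(\xs)=\cL(\xs,\ls)$, we have $B\le D$. Since $\nabla B(\xs)=0$, we have $B\ge\frac\sigma2\|\cdot-\xs\|^2$ on $X^+$, which gives the first bound. For $x\in X$, the point $x'=x-\nabla B(x)/L$ belongs to $X^+$, because $\|\nabla B(x)\|\le L\|x-\xs\|$. Hence $0\le B(x')\le B(x)-\|\nabla B(x)\|^2/(2L)$.
\end{proof}

As $\as\in\partial g(\xs)$, we have $(F+g)(x)-(F+g)(\xs)\ge D(x)$. Thus $\xs$ is the unique minimizer of $F+g$ on $X$. If $(\xs,\ls)$ is stationary and $X=\R^n$, then $\xs$ is the unique global solution of \eqref{eq:problem}, since $F=f$ on the feasible set.

\subsection{Log-concave measures}

We use three standard facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave densities are log-concave \cite{prekopa}.
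\item[(F2)] Under a log-concave probability density, each closed halfspace that contains the barycenter has probability at least $1/e$ \cite{grunbaum,lovasz}.
\item[(F3)] If $\pi,q$ are probability measures, $q(\cS)=1$, and $\phi$ is $q$-integrable, then $\log\int_{\cS}e^{\phi}d\pi\ge\E_q\phi-\KL(q\|\pi)$. This follows from Jensen's inequality.
\end{itemize}

\section{Proposed approach}\label{sec:approach}

We fix $\mu=1/\sqrt{\sigma L}$ and multiply $f$, $g$, and $h$ by $\mu$. This changes neither $\Lambda$ nor $(\xs,\ls)$. In the new units, which we use until the statement of Theorem~\ref{th:main}, the proximal step is $1$ and
\[
L=K,\qquad\sigma=1/K,\qquad\text{where }K\doteq\sqrt\kappa .
\]
We also set $\theta\doteq1/(10K)$ and $T\doteq\lceil54K\rceil$.

The method runs in \emph{stages} of $T$ \emph{rounds}. A stage receives a point $\bar x\in X$, a positive log-concave probability density $p$ on $\Lambda$, and a gain $\eta>0$. Each round makes one evaluation and a variable number of proximal calls.

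\subsection{Observer}

The observer estimates $\xs$, $\as$, and $\rs$. It keeps a separate copy of the last quantity for each round, so its unknown is
\[
\omega=(x,\alpha,\rho_0,\dots,\rho_{T-1}),\qquad\text{with true value}\qquad \os\doteq(\xs,\as,\rs,\dots,\rs).
\]
For $\lambda\in\Lambda$, let $\pi_\lambda$ be the law of $\omega$ under which
\begin{equation}\label{eq:prior}
x\sim\mathcal N\bigl(\bar x,\tfrac1{5\eta}I\bigr),\qquad
\alpha\sim\mathcal N\bigl(-\nabla\cL(\bar x,\lambda),\tfrac1{5\eta}I\bigr),\qquad
\eta(\rho_k-\rho_{k-1})\sim\tfrac12e^{-|t|}dt
\end{equation}
are independent, for $0\le k<T$, where $\rho_{-1}\doteq F(\bar x)+\ip{\alpha}{\bar x}$.

The state of the observer is a finite measure $\nu$ on the pairs $(\lambda,\omega)$. It starts from $p(\lambda)d\lambda\,\pi_\lambda(d\omega)$. This measure is log-concave because $\nabla\cL(\bar x,\lambda)$ is affine in $\lambda$, whether or not $h$ is affine.

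\subsection{Probing the plant}

Round $k$ starts from two points $x_k,u_k\in X$. It makes an evaluation at $w_k\doteq(1-\theta)x_k+\theta u_k$ and forms the convex model
\[
F_k(u)\doteq\max_{\lambda\in\Lambda}\ \bigl\{\cL(w_k,\lambda)+\ip{\nabla\cL(w_k,\lambda)}{u-w_k}\bigr\}.
\]
By Assumption~\ref{as:L},
\begin{equation}\label{eq:model}
F_k\le F\le F_k+\tfrac K2\|\cdot-w_k\|^2\quad\text{on }X .
\end{equation}
The \emph{loss} of moving from $u_k$ to $u$, under the hypothesis $\omega$, is
\begin{equation}\label{eq:loss}
\ell_k(u,\omega)\doteq F_k(u)+\ip{\alpha}{u}-\rho_k+\tfrac12\|u-x\|^2-\tfrac12\|u_k-x\|^2+\tfrac1{10}\|u-u_k\|^2 .
\end{equation}
It is strongly convex in $u$ and affine in $\omega$.

A \emph{probe} with input $\hat\alpha\in\R^n$ makes one proximal call and computes
\begin{equation}\label{eq:probe}
\begin{gathered}
z=\prox_g(u_k+\hat\alpha),\qquad \alpha'=\hat\alpha+u_k-z,\\
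v=\argmin{u\in X}\bigl\{F_k(u)+\ip{\alpha'}{u}+\tfrac12\|u-u_k\|^2\bigr\}.
\end{gathered}
\end{equation}
It then restricts $\nu$ to the halfspace $\{\chi\le0\}$, called a \emph{cut}, where
\begin{equation}\label{eq:cut}
\chi(\omega)\doteq\ell_k(v,\omega)-\ip{\alpha-\hat\alpha}{v-z}.
\end{equation}

When $X=\R^n$, we have $v=u_k-\nabla f(w_k)-\nabla M_g(u_k+\hat\alpha)-J_h(w_k)^\top\lambda$ for some $\lambda$ that attains the maximum in $F_k(v)$. A probe is therefore a trial Euler step of the plant \eqref{eq:plant}, with the derivatives held at $w_k$. If this $\lambda$ is interior to $\Lambda$, then $v$ satisfies the linearized constraints.

\subsection{Control law}

A stage sets $x_0=u_0=\bar x$ and initializes $\nu$. Since $w_0=\bar x$, this takes no additional evaluation. For $k=0,\dots,T-1$, round $k$ proceeds as follows.
\begin{enumerate}
\item Make the evaluation at $w_k$, and probe with $\hat\alpha=0$.
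\item Find a minimizer $(\tau,u)\in[0,1]\times X$ of
\[
W(\tau,u)\doteq\int e^{\eta\tau\ell_k(u,\omega)}\,d\nu .
\]
\item If $\tau<1$, let $\hat\omega$ be the mean of $\omega$ under the normalized measure $e^{\eta\tau\ell_k(u,\cdot)}\nu$. Probe with the $\alpha$-component of $\hat\omega$ and return to step 2.
\item If $\tau=1$, set $u_{k+1}=u$ and $x_{k+1}=(1-\theta)x_k+\theta u_{k+1}$. Replace $\nu$ with $e^{\eta\ell_k(u,\cdot)}\nu$.
\end{enumerate}
The stage returns $\bar x^+=\frac1T\sum_{k<T}x_k$ and the normalized $\lambda$-marginal $p^+$ of the final $\nu$. Step 2 is a convex program in the variables $(\tau,\tau u)$; ties are broken by any fixed rule.

The complete method starts from $\bar x_0\in X$ and the uniform density $p_0$ on $\Lambda$. It uses a number $G>0$ such that
\begin{equation}\label{eq:G}
G\ge L\|\bar x_0-\xs\|+\max_{\lambda\in\Lambda}\|\nabla\cL(\xs,\lambda)\| .
\end{equation}
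Stage $s=0,1,\dots$ maps $(\bar x_s,p_s)$ to $(\bar x_{s+1},p_{s+1})$ with gain $\eta_s=2^s(m+T)/G^2$.

\begin{remark}
Several ingredients are classical. The model $F_k$ is Nesterov's \cite{nesterov}, and the sequences $x_k,w_k,u_k$ follow \cite{auslender}. Cuts derived from monotonicity appear in projective splitting \cite{eckstein}. Cutting at a barycenter goes back to \cite{levin,newman}. Exponential reweighting is used in online learning \cite{cesa} and in simulated annealing \cite{kalai}. The point of the present construction is that a single quantity, the mass of $\nu$, pays for both the proximal calls and the errors of the accelerated steps. No constrained proximal subproblem has to be solved to a prescribed accuracy.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Assumptions~\ref{as:L}--\ref{as:saddle} hold throughout Sections~\ref{sec:stage} and~\ref{sec:main}. We show that the mass of $\nu$ decays geometrically in the number of probes of a round, while the cuts reduce the mass near $\os$ only polynomially.

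\subsection{Analysis of one stage}\label{sec:stage}

\begin{lemma}\label{lem:cut}
For a probe in round $k$, let $d_1=v-u_k$ and $d_2=z-u_k$. Then, for every $\omega$,
\[
\chi(\omega)\le-\ip{d_1}{x-\xs}+\ip{z}{\alpha-\as}-(\rho_k-\rs)-\tfrac1{10}\bigl(\|d_1\|^2+\|d_2\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Both sides are affine in $\omega$ and have the same gradient, so it suffices to consider $\omega=\os$. The function minimized in \eqref{eq:probe} is $1$-strongly convex, and $F_k(\xs)\le F(\xs)$. Hence
\[
F_k(v)+\ip{\alpha'}{v}+\tfrac12\|d_1\|^2+\tfrac12\|v-\xs\|^2\le F(\xs)+\ip{\alpha'}{\xs}+\tfrac12\|u_k-\xs\|^2 ,
\]
which gives $\ell_k(v,\os)\le\ip{\as-\alpha'}{v-\xs}-\frac25\|d_1\|^2$. By \eqref{eq:moreau}, $\alpha'\in\partial g(z)$, so monotonicity yields $\ip{\as-\alpha'}{z-\xs}\le0$. Therefore
\[
\chi(\os)\le\ip{\hat\alpha-\alpha'}{v-z}-\tfrac25\|d_1\|^2=\ip{d_2}{d_1-d_2}-\tfrac25\|d_1\|^2 .
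\]
We conclude with $\ip{d_1}{d_2}\le\frac3{10}\|d_1\|^2+\frac56\|d_2\|^2$.
\end{proof}

\begin{lemma}\label{lem:decay}
Steps 2 and 3 are well defined, and $\nu$ remains log-concave. Each probe of step 3 multiplies $\min W$ by at most $1-1/e$.
\end{lemma}

\begin{proof}
Restrictions to halfspaces and products with exponentials of affine functions preserve log-concavity. Each cut bounds one $\rho_i$ from below by an affine function of $(x,\alpha)$, so the $\lambda$-marginal stays positive on $\Lambda$.

By step 1, each round $i\le k$ has at least one cut. Thus, on the support of $\nu$ and for $u$ in a bounded set, $\ell_i(u,\omega)\le C(1+\|x\|+\|\alpha\|)$ for some $C$. By \eqref{eq:prior}, $(1+\|\omega\|)e^{C'(\|x\|+\|\alpha\|)}$ is integrable under the initial measure for every $C'$. Hence all masses and means are finite, $W$ is continuous, and the differentiation below is justified.

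Let $Z$ be the mass of $\nu$ and $\bar\omega$ the mean of $\omega$ under $\nu/Z$. Jensen's inequality gives $W(\tau,u)\ge Ze^{\eta\tau\ell_k(u,\bar\omega)}$, while $W(0,u)=Z$. Values below $Z$ therefore require $u$ to lie in the compact set $\{u\in X:\ell_k(u,\bar\omega)\le0\}$. So a minimizer exists.

Suppose that $\tau<1$, and let $v\in X$ and $0<t\le1-\tau$. Convexity of $\ell_k(\cdot,\omega)$ gives
\[
\int e^{\eta\tau\ell_k(u,\omega)+\eta t\ell_k(v,\omega)}d\nu\ \ge\ W\Bigl(\tau+t,\frac{\tau u+tv}{\tau+t}\Bigr)\ \ge\ W(\tau,u).
\]
Differentiating at $t=0^+$, we obtain $\ell_k(v,\hat\omega)\ge0$ for every $v\in X$. In particular, the new cut satisfies $\chi(\hat\omega)=\ell_k(v,\hat\omega)\ge0$. The function $\chi$ is affine and not constant. By (F2), the cut removes at least a fraction $1/e$ of the integral $W(\tau,u)$.
\end{proof}

We now bound the mass from below. Let
\[
A(\lambda)\doteq D(\bar x)+\tfrac52\|\bar x-\xs\|^2+\tfrac52\|\as+\nabla\cL(\bar x,\lambda)\|^2 .
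\]
At any moment of a stage, let $\cS$ be the intersection of the cuts made so far, and let $N_k$ be the number of probes made so far in round $k$. For the rounds not yet begun, put $N_k=0$ and $u_k=u_{k-1}$.

\begin{lemma}\label{lem:mass}
Let $\varphi(\omega)=\sum_k\tau_k\ell_k(u'_k,\omega)$, where the sum is over the rounds already begun, $\tau_k\in[0,1]$, and $u_k'\in X$. Then, for every $\lambda\in\Lambda$,
\[
\log\int_{\cS}e^{\eta\varphi}d\pi_\lambda\ge\eta\varphi(\os)-\eta A(\lambda)-\frac\eta{20}\sum_{k=1}^{T-1}\|u_k-u_{k-1}\|^2-\sum_{k=0}^{T-1}\bigl(3\log(1+N_k)+3.2\bigr).
\]
\end{lemma}

\begin{proof}
We construct a law $q$ for (F3). The run of the method is fixed; only the auxiliary variables below are random. Let $\xi,\zeta\sim\mathcal N(0,\frac1{5\eta}I)$ and $U_0,\dots,U_{T-1}$, uniform on $[0,1]$, be independent. With the $j$th probe of round $k$ and its vectors $d_1,d_2$, associate
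\[
Y_{kj}=\eta\ip{d_2}{\zeta}-\eta\ip{d_1}{\xi}-\tfrac\eta{10}\bigl(\|d_1\|^2+\|d_2\|^2\bigr).
\]
This Gaussian variable has variance $\frac\eta5(\|d_1\|^2+\|d_2\|^2)$, so $\E e^{Y_{kj}}=1$. Put $t_k=U_k+\max\{0,Y_{k1},\dots,Y_{kN_k}\}\ge0$. By Jensen's inequality,
\begin{equation}\label{eq:tk}
\E t_k\le\tfrac12+\log(1+N_k).
\end{equation}
Let $q$ be the law of
\[
x=\xs+\xi,\qquad\alpha=\as+\zeta,\qquad\rho_k=\rs+\ip{\zeta}{u_k}+t_k/\eta .
\]
By Lemma~\ref{lem:cut}, each cut satisfies $\eta\chi(\omega)\le Y_{kj}-t_k\le0$. Hence $q(\cS)=1$. Since $\varphi$ is affine,
\begin{equation}\label{eq:Ephi}
\eta\,\E_q\varphi\ge\eta\varphi(\os)-\sum_k\E t_k .
\end{equation}

Under $q$ and conditionally on $(x,\alpha)$, the variables $\eta\rho_k$ are independent and uniform on intervals of length one. The chain rule for relative entropy therefore gives
\[
\KL(q\|\pi_\lambda)=\tfrac{5\eta}2\|\bar x-\xs\|^2+\tfrac{5\eta}2\|\as+\nabla\cL(\bar x,\lambda)\|^2+\sum_{k=0}^{T-1}\bigl(\log2+\eta\,\E_q|\rho_k-\rho_{k-1}|\bigr).
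\]
Since $u_0=\bar x$, we have $\eta(\rho_0-\rho_{-1})=t_0-\eta D(\bar x)$. For $k\ge1$, we have $\eta(\rho_k-\rho_{k-1})=\eta\ip{\zeta}{u_k-u_{k-1}}+t_k-t_{k-1}$, and
\[
\eta\,\E|\ip{\zeta}{u_k-u_{k-1}}|\le\sqrt{\eta/5}\,\|u_k-u_{k-1}\|\le1+\tfrac\eta{20}\|u_k-u_{k-1}\|^2 .
\]
Thus
\[
\KL(q\|\pi_\lambda)\le\eta A(\lambda)+\frac\eta{20}\sum_{k=1}^{T-1}\|u_k-u_{k-1}\|^2+\sum_{k=0}^{T-1}\bigl(1+\log2+2\E t_k\bigr).
\]
The claim follows from (F3), \eqref{eq:tk}, \eqref{eq:Ephi}, and $\frac52+\log2<3.2$.
\end{proof}

\begin{proposition}\label{prop:stage}
Every stage ends after a finite number $N$ of probes. The density $p^+$ is positive and log-concave on $\Lambda$, and for every $\lambda\in\Lambda$,
\begin{equation}\label{eq:stage}
\eta T D(\bar x^+)+\frac N4\le17K\eta D(\bar x)+\frac{5\eta}2\|\as+\nabla\cL(\bar x,\lambda)\|^2+9T+\log\frac{p^+(\lambda)}{p(\lambda)} .
\end{equation}
\end{proposition}

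\begin{proof}
\emph{Termination.} After step 1, $\min W$ is at most the mass of $\nu$ at the start of the round, because $\tau=0$ is allowed. By Lemma~\ref{lem:decay}, after $N_k$ probes it is at most $(1-1/e)^{N_k-1}$ times that mass. On the other hand, $\ell_k(\cdot,\os)$ is bounded below and $A$ is bounded on $\Lambda$. Lemma~\ref{lem:mass} then gives $\min W\ge c(1+N_k)^{-3}$, where $c>0$ does not change during the round. Hence the round ends. The properties of $p^+$ follow from (F1) and the proof of Lemma~\ref{lem:decay}.

\emph{Mass balance.} At the end of each round the mass of $\nu$ equals $\min W$. Since $1-1/e<e^{-0.45}$, the final mass satisfies $Z\le e^{-0.45(N-T)}$. Moreover, with $\varphi=\sum_k\ell_k(u_{k+1},\cdot)$,
\[
Z\,p^+(\lambda)=p(\lambda)\int_{\cS}e^{\eta\varphi}d\pi_\lambda .
\]
Let $\Sigma=\sum_{k<T}\bigl[\ell_k(u_{k+1},\os)-\frac1{20}\|u_{k+1}-u_k\|^2\bigr]$. Lemma~\ref{lem:mass} and the inequality $3\log(1+t)\le t/5+5.35$, valid for $t\ge0$, yield
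\begin{equation}\label{eq:regret}
\eta\Sigma+\frac N4\le\eta A(\lambda)+9T+\log\frac{p^+(\lambda)}{p(\lambda)} .
\end{equation}

\emph{Acceleration.} We have $x_{k+1}-w_k=\theta(u_{k+1}-u_k)$. By \eqref{eq:model} and the convexity of $F_k$,
\[
F(x_{k+1})\le(1-\theta)F(x_k)+\theta F_k(u_{k+1})+\tfrac{K\theta^2}2\|u_{k+1}-u_k\|^2 .
\]
Add $\ip{\as}{x_{k+1}}-\rs$, divide by $\theta$, and use $K\theta/2=1/20$ and \eqref{eq:loss}. This gives
\begin{multline*}
\frac{D(x_{k+1})-D(x_k)}\theta+D(x_k)\le\ell_k(u_{k+1},\os)-\tfrac1{20}\|u_{k+1}-u_k\|^2\\
+\tfrac12\|u_k-\xs\|^2-\tfrac12\|u_{k+1}-\xs\|^2 .
\end{multline*}
We sum over $k$ and use that $D$ is convex and nonnegative:
\[
TD(\bar x^+)\le10KD(\bar x)+\tfrac12\|\bar x-\xs\|^2+\Sigma .
\]
Combine this with \eqref{eq:regret} and with $\|\bar x-\xs\|^2\le2KD(\bar x)$. The coefficient of $\eta D(\bar x)$ is at most $10K+6K+1\le17K$.
\end{proof}

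\subsection{Main result}\label{sec:main}

The Jacobian in \eqref{eq:stage} changes from one stage to the next. The last term, however, is always evaluated at the same $\lambda$, so it telescopes.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:L}--\ref{as:saddle} hold, let $\bar x_0\in X$, and let $G$ satisfy \eqref{eq:G}, all in the original units. Put $T=\lceil54\sqrt\kappa\rceil$ and $B_S=32+9S+\log\kappa$. For every $S\ge1$, the first $S$ stages make $TS$ evaluations and at most $4(m+T)B_S$ proximal calls, and
\[
\|\bar x_S-\xs\|^2\le2^{-S}B_S\,\frac{G^2}{\sigma L}.
\]
In particular, with $\Gamma=\log\bigl(2\kappa+G/(\sigma\varepsilon)\bigr)$, the method finds a point within distance $\varepsilon$ of $\xs$ using
\[
O(\sqrt\kappa\,\Gamma)\ \text{evaluations}\qquad\text{and}\qquad O\bigl((m+\sqrt\kappa)\,\Gamma\bigr)\ \text{proximal calls}.
\]
\end{theorem}

\begin{proof}
We work in the scaled units, in which $G$ stands for the original $G/\sqrt{\sigma L}$. Let $\delta=2^{-S}/(20\kappa)$ and $\Lambda_\delta=(1-\delta)\ls+\delta\Lambda\subseteq\Lambda$. The mass of $\Lambda_\delta$ is $\delta^m$ under $p_0$ and at most $1$ under $p_S$. Hence there is $\lambda=(1-\delta)\ls+\delta\lambda'$, with $\lambda'\in\Lambda$, such that
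\begin{equation}\label{eq:volume}
\log\frac{p_S(\lambda)}{p_0(\lambda)}\le m\log\frac1\delta\le m(S+3+\log\kappa).
\end{equation}

Write $D_s=D(\bar x_s)$. We have $\|\as+\nabla\cL(\bar x_s,\lambda')\|\le2G+K\|\bar x_s-\xs\|$. Since $\nabla\cL$ is affine in $\lambda$, convexity of the squared norm and Lemma~\ref{lem:growth} give
\[
\|\as+\nabla\cL(\bar x_s,\lambda)\|^2\le2KD_s+\delta\bigl(8G^2+4K^3D_s\bigr)\le4KD_s+8\delta G^2 .
\]
Let $N^{(s)}$ be the number of probes in stage $s$. Using $27K\le T/2$ and $\eta_{s+1}=2\eta_s$, inequality \eqref{eq:stage} becomes
\[
\tfrac12\eta_{s+1}TD_{s+1}+\tfrac14N^{(s)}\le\tfrac12\eta_sTD_s+20\delta\eta_sG^2+9T+\log\frac{p_{s+1}(\lambda)}{p_s(\lambda)} .
\]

We sum over $s<S$. The choice of $\delta$ gives $\sum_s20\delta\eta_sG^2\le m+T$. With $r=\|\bar x_0-\xs\|$ and $G_\star=\max_{\Lambda}\|\nabla\cL(\xs,\cdot)\|$, we have
\[
D_0\le2G_\star r+\tfrac K2r^2\le G^2/K .
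\]
Since $T\le55K$, it follows that $\frac12\eta_0TD_0\le28(m+T)$. Together with \eqref{eq:volume}, these bounds yield
\[
\tfrac12\eta_STD_S+\tfrac14\sum_{s<S}N^{(s)}\le(m+T)B_S .
\]
Both terms on the left are nonnegative. The second gives the number of proximal calls. The first gives
\[
\|\bar x_S-\xs\|^2\le2KD_S\le\frac{4K}T\,2^{-S}B_SG^2\le2^{-S}B_SG^2 .
\]
Finally, $S=O(\Gamma)$ stages reach accuracy $\varepsilon$, and then $B_S=O(\Gamma)$.
\end{proof}

\subsection{Objective values and weaker convexity assumptions}

Let $P\doteq F+g$. A small gap in $P$ controls both the cost and the constraints. Indeed, suppose that $X=\R^n$, $(\xs,\ls)$ is stationary, and $\Lambda$ contains the ball of radius $r$ around $\ls$. Then
\[
P(z)\ge\cL(z,\ls)+g(z)+r\|h(z)\|\ge P(\xs)+r\|h(z)\| .
\]
Hence $P(z)-P(\xs)\le\varepsilon$ implies $\|h(z)\|\le\varepsilon/r$ and $|(f+g)(z)-(f+g)(\xs)|\le(1+\|\ls\|/r)\,\varepsilon$.

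\begin{corollary}\label{cor:convex}
Let $X=\R^n$.
\begin{itemize}
\item[(a)] Under the hypotheses of Theorem~\ref{th:main}, let $0<\delta\le G/L$ and $\|x-\xs\|\le\delta$. Then $z=\prox_{(\delta/G)g}(x)$ satisfies $P(z)-P(\xs)\le5G\delta$.
\item[(b)] Let Assumption~\ref{as:L} hold with $\sigma=0$, and let Assumption~\ref{as:g} hold. Suppose that $P$ has a minimizer within a known distance $R$ of $\bar x_0$. For $0<\varepsilon\le LR^2$, put
\[
G=4LR+\max_{\lambda\in\Lambda}\|\nabla\cL(\bar x_0,\lambda)\|,\qquad\Gamma=\log(GR/\varepsilon).
\]
Then a point $z$ with $P(z)-\min P\le\varepsilon$ is found with $O(\sqrt{LR^2/\varepsilon}\;\Gamma)$ evaluations and $O((m+\sqrt{LR^2/\varepsilon})\,\Gamma)$ proximal calls.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $t=\delta/G$. Since $\xs=\prox_{tg}(\xs+t\as)$ and $\|\as\|\le G$, we have $\|z-\xs\|\le2\delta$. Thus $F(z)\le F(\xs)+2G\delta+2L\delta^2\le F(\xs)+4G\delta$. The definition of $z$ gives $g(z)\le g(\xs)+\delta^2/(2t)=g(\xs)+G\delta/2$.

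(b) Add $\frac{\varepsilon}{2R^2}\|\cdot-\bar x_0\|^2$ to $f$. Assumption~\ref{as:L} then holds with constants $\varepsilon/R^2$ and $2L$. The regularized $P$ has a unique minimizer $\xs$. It lies within distance $R$ of $\bar x_0$, and the minimum value increases by at most $\varepsilon/2$. Since $F$ is finite and convex, $0\in\partial F(\xs)+\partial g(\xs)$. By Danskin's theorem and affinity in $\lambda$, each element of $\partial F(\xs)$ equals $\nabla\cL(\xs,\lambda)$ for a maximizer $\lambda$ of $\cL(\xs,\cdot)$. So Assumption~\ref{as:saddle} holds, and $G$ satisfies \eqref{eq:G}. Apply Theorem~\ref{th:main} and part (a) with accuracy $\delta=\varepsilon/(10G)$.
\end{proof}

A proportional action on the constraints extends the result, locally, to general smooth data.

\begin{corollary}\label{cor:local}
Let $f,h$ be twice continuously differentiable, and let Assumption~\ref{as:g} hold. Let $(\xs,\ls)$ be a stationary point at which $\nabla^2_{xx}\cL$ is positive definite on $\ker J_h(\xs)$. Then there exist $k_p,r,\sigma,L>0$ such that Theorem~\ref{th:main} applies to the cost $f+\frac{k_p}2\|h\|^2+g$, for any closed balls $X\ni\xs$ and $\Lambda\ni\ls$ of radius $r$.
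\end{corollary}

\begin{proof}
The pair $(\xs,\ls)$ remains stationary. The Hessian of the new Lagrangian at this pair is $\nabla_{xx}^2\cL+k_pJ_h^\top J_h$, which is positive definite for large $k_p$ by Finsler's lemma. By continuity, Assumption~\ref{as:L} holds for small $r$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Optimality of the two counts}

Let $\mathcal C(m,\kappa)$ be the class of instances of \eqref{eq:problem}, in any dimension $n$, with the following properties. Assumptions~\ref{as:L} and~\ref{as:g} hold with $X=\R^n$, $\sigma=1$, and $L=\kappa$. There is a stationary point with $\|\xs\|\le1$ and $\ls\in\Lambda$. Finally, $\|\nabla\cL(0,\lambda)\|\le1$ on $\Lambda$.

On this class, Theorem~\ref{th:main} applies with $\bar x_0=0$ and $G=2\kappa+1$, so $\Gamma=O(\log(1/\varepsilon))$ for $\varepsilon\le1/(2\kappa)$.

\begin{theorem}\label{th:lower}
Let $m\ge1$, $\kappa\ge4$, and $0<\varepsilon\le(m\kappa)^{-20}$. Every deterministic method that returns a point within distance $\varepsilon$ of $\xs$ on all of $\mathcal C(m,\kappa)$ makes, in the worst case,
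\[
\Omega\bigl(\sqrt\kappa\log(1/\varepsilon)\bigr)\ \text{evaluations}\qquad\text{and}\qquad\Omega\bigl((m+\sqrt\kappa)\log(1/\varepsilon)\bigr)\ \text{proximal calls}.
\]
Each bound holds even if the other oracle is free and the proximal steps are chosen adaptively.
\end{theorem}

We use two resisting oracles in the sense of \cite{nemirovski}. In both, $f$ and $h$ are fixed and known, $h$ is linear, and $\Lambda$ is the unit ball. A method that stops early is padded with dummy calls. The first construction adapts the chain of \cite{woodworth}.

\begin{lemma}\label{lem:kappa}
Let $\kappa\ge4$. A deterministic method that makes at most $N$ proximal calls has error at least $\frac12\kappa^{-1/2}e^{-3N/\sqrt\kappa}$ on some instance in $\mathcal C(m,\kappa)$.
\end{lemma}

\begin{proof}
Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)\ge e^{-3/\sqrt\kappa}$. Take $M>N$ with $q^{2(M-N)}\le1/2$, and let $d=M+N+1$. For $x=(u,v,s)\in\R^d\times\R^d\times\R^m$, set
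\[
f(x)=\tfrac12\bigl(\|u\|^2+\kappa\|v\|^2+\|s\|^2\bigr),\qquad h(x)=s .
\]
Given orthonormal families $(a_i)_{i\le M}$ and $(b_i)_{i\le M}$ in $\R^d$, put $\xi_i^\pm=(\ip{a_i}{u}\pm\ip{b_i}{v})/\sqrt2$. With $y_0=\kappa^{-1/2}$, let $g$ be the indicator of the affine set
\begin{equation}\label{eq:chain}
\xi_1^+=y_0,\qquad\xi_i^-=\xi_{i+1}^+\quad(1\le i<M),\qquad\xi_M^-=0 .
\end{equation}
At the solution, the values $y_i=\xi_i^-$ minimize $\sum_{i=1}^M[(y_{i-1}+y_i)^2+\kappa(y_{i-1}-y_i)^2]$ subject to $y_M=0$. This gives
\[
y_i=y_0\,\frac{q^i-q^{2M-i}}{1-q^{2M}} .
\]
Hence $\|\xs\|^2\le2y_0^2/(1-q)\le1$ and $y_N\ge y_0q^N/2$. The multiplier is $\ls=0$.

At call $k$, choose $a_k$ and $b_k$ orthogonal to their predecessors and to the corresponding blocks of the first $k$ query points. After the last call, choose the remaining vectors orthogonal also to the blocks of the output. The $k$th query point then satisfies every equation in \eqref{eq:chain} that involves an index larger than $k$. The equations have mutually orthogonal normals, so the projection of this point depends only on the vectors already chosen. Finally, $\xi_{N+1}^+$ equals $0$ at the output and $y_N$ at $\xs$.
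\end{proof}

The second construction hides the multiplier in nested boxes, as in the classical bound for cutting-plane methods \cite{nemirovski}. Each box constraint is tied to a new primal direction, which keeps the oracle local for every proximal step.

\begin{lemma}\label{lem:m}
Let $Q\ge1$ be an integer. A deterministic method that makes at most $N=mQ$ proximal calls has error at least $2^{-11Q-4}m^{-4}$ on some instance in $\mathcal C(m,\kappa)$.
\end{lemma}

\begin{proof}
\emph{The instances.} For $x=(u,s)\in\R^{2N+2}\times\R^m$, let $f(x)=\frac12\|x\|^2$ and $h(x)=s$. Put
\[
r_j=\frac{4^{-j}}{2\sqrt m},\qquad\gamma=\frac{32^{-Q}r_0}m,\qquad\beta=\frac{\gamma^2}{4(N+1)},\qquad\delta=\frac{\gamma\beta}4 .
\]
We will choose orthonormal vectors $e_1,\dots,e_{N+1}$ and convex $1$-Lipschitz functions $\psi_1,\dots,\psi_N$ that are at most $2$ on $\Lambda$. Let $\psi_{N+1}\equiv\gamma$, $\Psi_0=0$, and $\Psi_k=\max\{0,\psi_1,\dots,\psi_k\}$. For $1\ge t_1\ge\dots\ge t_{N+1}\ge0$, define
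\[
u(t)=\beta\sum_kt_ke_k,\qquad H(t,\lambda)=\delta\sum_kt_k\bigl(\Psi_k(\lambda)-\Psi_{k-1}(\lambda)\bigr).
\]
The function $H$ is linear in $t$ and, by summation by parts, convex in $\lambda$. Set
\[
g(u(t),s)=\max_{\lambda\in\Lambda}\{\ip{\lambda}{s}-H(t,\lambda)\},
\]
and $g=+\infty$ elsewhere. This function is proper, closed, and convex. Moreover, $\prox_{\mu g}(a,b)=(u(t),b-\mu\lambda)$, where $(t,\lambda)$ is the unique saddle point of
\[
V(t,\lambda)=\tfrac1{2\mu}\|u(t)-a\|^2+\ip{\lambda}{b}-\tfrac\mu2\|\lambda\|^2-H(t,\lambda).
\]

\emph{The oracle.} Divide the calls into $Q$ blocks of length $m$, and let $c^0=0\in\R^m$. Consider call $k=jm+l$, with $0\le j<Q$ and $1\le l\le m$. Choose $e_k$ orthogonal to its predecessors and to the $u$-blocks of the first $k$ query points. Let $(t^\circ,\lambda^\circ)$ be the saddle point of $V$ restricted to $t_k=\dots=t_{N+1}=0$.

Among the coordinates not yet used in block $j$, take the index $i$ that maximizes $|\lambda_i^\circ-c_i^j|$. Set $c_i^{j+1}=c_i^j\pm r_j$, with the sign for which $|\lambda_i^\circ-c_i^{j+1}|=|\lambda_i^\circ-c_i^j|+r_j$. Define
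\[
\psi_k(\lambda)=8^{-j}\Bigl(|\lambda_i-c_i^{j+1}|-r_j\bigl(\tfrac12+\tfrac l{4m}\bigr)\Bigr).
\]
Answer with the saddle point $(t',\lambda')$ of $V$ restricted to $t_{k+1}=\dots=t_{N+1}=0$. Note that every center has norm at most $2/3$, and that $\|c^{j'}-c^{j+1}\|_\infty\le r_j/3$ for $j'\ge j+1$.

\emph{Consistency.} We claim that
\begin{equation}\label{eq:margin}
\psi_{k'}(\lambda^\circ)\le\Psi_k(\lambda^\circ)-\gamma\qquad\text{for all }k'>k .
\end{equation}
If $k'$ is in block $j$, the choice of $i$ gives $\psi_{k'}(\lambda^\circ)\le\psi_k(\lambda^\circ)-8^{-j}r_j/(4m)$, which suffices. Let $Y$ be the largest value at $\lambda^\circ$ of the functions of block $j$. By the previous inequality,
\[
\Psi_k(\lambda^\circ)\ge Y\ge\psi_k(\lambda^\circ)\ge8^{-j}r_j/4\ge8\gamma .
\]
This settles $k'=N+1$. Also, $8^{-j}\|\lambda^\circ-c^{j+1}\|_\infty\le Y+\frac34\,8^{-j}r_j\le4Y$. A function of a later block is therefore at most $\frac18(4Y+\frac43Y)=\frac23Y$ at $\lambda^\circ$. This proves \eqref{eq:margin}.

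Let $t''$ be $t'$ with its $k$th entry set to zero, and let $\Delta=\|\lambda'-\lambda^\circ\|$. The saddle point inequalities and $\mu$-strong concavity give
\[
V(t',\lambda^\circ)+\tfrac\mu2\Delta^2\le V(t',\lambda')\le V(t^\circ,\lambda')\le V(t^\circ,\lambda^\circ)-\tfrac\mu2\Delta^2\le V(t'',\lambda^\circ)-\tfrac\mu2\Delta^2 .
\]
Since $e_k$ is orthogonal to $a$, we get
\[
\mu\Delta^2\le2\delta t_k'-\frac{(\beta t_k')^2}{2\mu}\le\frac{2\mu\delta^2}{\beta^2}.
\]
Thus $\Delta\le\gamma/2$, whatever the step $\mu$. By \eqref{eq:margin} and Lipschitz continuity, $\Psi_{k'}(\lambda')=\Psi_k(\lambda')$ for all $k'>k$. The entries $t_{k'}$ with $k'>k$ then enter $V(\cdot,\lambda')$ only through the terms $\beta^2t_{k'}^2/(2\mu)$. So $(t',\lambda')$ is the unrestricted saddle point, and the answer is correct for the final $g$.

\emph{The solution.} Choose $e_{N+1}$ orthogonal to its predecessors and to the $u$-blocks of all query points and of the output. We have $\psi_k(c^Q)<0$ for $k\le N$. Hence $\Psi_k(c^Q)=0$ for $k\le N$, and $\Psi_{N+1}(c^Q)=\gamma=\min\Psi_{N+1}$. Let $u^\star=\beta\sum_ke_k$. Then $g(u^\star,0)=-\delta\gamma$. Since $\delta\gamma=(N+1)\beta^2$,
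\[
g(u(t),s)-g(u^\star,0)\ge\ip{c^Q}{s}+\delta\gamma(1-t_{N+1})\ge\ip{c^Q}{s}-\ip{u^\star}{u(t)-u^\star}.
\]
So $(-u^\star,c^Q)\in\partial g(u^\star,0)$, and $\xs=(u^\star,0)$ is stationary with $\ls=-c^Q\in\Lambda$. We have $\|\xs\|\le1$. The error along $e_{N+1}$ is $\beta\ge2^{-11Q-4}m^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $N$ be the worst-case number of proximal calls. Lemma~\ref{lem:kappa}, and Lemma~\ref{lem:m} with $Q=\lfloor N/m\rfloor+1$, give
\[
\log\frac1\varepsilon\le\frac{3N}{\sqrt\kappa}+\log(2\sqrt\kappa),\qquad
\log\frac1\varepsilon\le\Bigl(\frac{11N}m+15\Bigr)\log2+4\log m .
\]
In both inequalities, the terms without $N$ on the right sum to at most $\frac12\log(1/\varepsilon)$. This proves the bound on proximal calls.

For the evaluations, we use the classical bound of \cite{nemirovski}; see also \cite{drori}. Consider $1$-strongly convex functions $f_0$ with $\kappa$-Lipschitz gradient and minimizer of norm at most $R$, where $\kappa\ge4$. In high dimension and for $\varepsilon\le R/\kappa$, a deterministic first-order method needs $\Omega(\sqrt\kappa\log(R/\varepsilon))$ evaluations to locate the minimizer within distance $\varepsilon$. Apply this with $R=1/(2\kappa)$, $f(u,s)=f_0(u)+\frac12\|s\|^2$, $g=0$, $h(u,s)=s$, and $\Lambda$ the ball of radius $1/2$.
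\end{proof}

\begin{remark}[The set $\Lambda$ cannot be dropped]
It is not enough to assume that $\cL(\cdot,\ls)$ is strongly convex at an unknown optimal multiplier. Let $n=m$ and $g=0$. Let $b$ be a smooth function supported in the open ball of radius $1/4$, with $b(0)=1$. For a unit vector $v$, put
\[
f(x)=\tfrac12\|x\|^2-b(x-v),\qquad h(x)=x-b(x-v)\,v .
\]
Then $h(v)=0$ and $\cL(x,-v)=\frac12\|x\|^2-\ip{v}{x}$. So $v$ is the unique solution, and this Lagrangian has condition number $1$. There are $2^{\Omega(m)}$ unit vectors at mutual distance at least $1/2$, and each evaluation meets the support of at most one of the corresponding perturbations. A deterministic method thus needs a number of evaluations exponential in $m$ to reach an accuracy below $1/4$.
\end{remark}

\subsection{Comparison with Prox-CMO}

For affine constraints, the April 2026 version of \cite{proxcmo} states exponential rates that do not depend on $m$. This does not conflict with Theorem~\ref{th:lower}. Those rates refer to an equilibrium of the closed loop, which need not solve \eqref{eq:problem}.

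For example, take $f(x)=\frac12\|x\|^2$ on $\R^2$, $h(x)=x_1+x_2-1$, and $g$ the indicator of $\{x_2=0\}$. The solution is $(1,0)$. With the static law $\alpha=-\nabla f(x)$, the feasible equilibrium of \eqref{eq:plant} is $(1,\mu)/(1+\mu)$. With the dynamic law
\[
\dot\alpha=k_1\nabla\cL(x,\lambda)+k_2\alpha+k_3\nabla M_{\mu g}(x+\mu\alpha),
\]
an equilibrium at $(1,0)$ requires $\lambda=-1$, $\alpha_2=1$, and $k_1=k_2+k_3$. The stability conditions in \cite{proxcmo} imply $k_2+k_3<0<k_1$, which excludes it. Theorem~\ref{th:main} concerns the solution itself, and by Lemma~\ref{lem:m} the additive term $m$ cannot be avoided by a deterministic method.

\section{Conclusions}\label{sec:conc}

We determined the deterministic oracle complexity, in high dimension and at high accuracy, of nonsmooth composite optimization with $m$ nonlinear constraints, when the Lagrangian is smooth and strongly convex on a known body containing an optimal multiplier. The constraints leave the order of the number of evaluations unchanged and add $\Theta(m\log(1/\varepsilon))$ proximal calls. A single controller attains both bounds, by assigning the linearized constraints to the input $\lambda$ and an observer to the input $\alpha$.

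Three questions remain open here. We have not analyzed a finite-precision version of the observer, for which log-concave sampling \cite{lovasz} is the natural tool. Our lower bounds do not cover randomized methods. Finally, we do not know whether the logarithm multiplying $\sqrt{LR^2/\varepsilon}$ in Corollary~\ref{cor:convex}(b) can be removed from the number of proximal calls.

\begin{thebibliography}{99}
\bibitem{xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
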